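# A Sharp Threshold on Gate Steepness for the Asymptotic Convergence Rate of the EM Algorithm for Mixture of Experts

Claude

*Autonomous unpublished manuscript*

Yang and Ma (2011) found that the asymptotic convergence rate of the expectation-maximization (EM) algorithm for mixture of experts (ME), with a Newton inner loop, vanishes with the average overlap of the experts. They require every gate to be bounded below at every input, which keeps the gating network from partitioning the input space. In this letter, we determine how far this requirement can be relaxed. We consider $K$ gaussian linear experts, an input density bounded above and below on a convex body in $\mathbb R^n$, and average gate probabilities bounded below by a small constant. For overlap at most $\varepsilon$ and gate steepness at most $\tau$, we prove that the large-sample rate is at most a constant times

$$\min\Big\{1,\ \varepsilon\big(\tau^{\alpha}+\tau\min\{\tau,L\}^2+L^2\big)\Big\},\qquad L=1+\ln^+\frac1{\tau\varepsilon},$$

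where $\alpha=1$ for $K=2$ and $\alpha=(3n-1)/(n+1)$ for $K\ge3$. We construct models attaining this order for all $\tau\ge1$ and $\varepsilon\le1/4$ whenever the domain is a polytope, or $K=2$, or $K\ge 2n-1$. In these cases, vanishing overlap forces a vanishing rate exactly when $\tau=o(\varepsilon^{-1/\alpha})$.

## 1 Introduction

The ME architecture of Jacobs, Jordan, Nowlan, and Hinton (1991) uses a softmax gating network to assign regions of the input space to different experts. Jordan and Jacobs (1994) trained it by the EM algorithm (Dempster, Laird, & Rubin, 1977), updating the gate by iteratively reweighted least squares (IRLS). Jordan and Xu (1995) analyzed this iteration, and Chen, Xu, and Chi (1999) replaced IRLS with the Newton-Raphson method.

For gaussian mixtures, Ma, Xu, and Jordan (2000) bounded the asymptotic rate of EM by $o(e^a)$ for every $a<1/2$, where $e$ is the average overlap. Yang and Ma (2011) obtained the same bound for ME with the Newton inner loop. The first of their three conditions is that every expert has gate probability at least $\omega$ at every input. Yet a gate that divides the input space into regions makes each expert very improbable outside its own region. It is therefore natural to ask how steep the gate can become before small overlap ceases to guarantee fast convergence.

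To our knowledge, later work does not answer this question. Kwon and Caramanis (2020) treated mixtures of regressions with constant weights. Makkuva, Viswanath, Kannan, and Oh (2019) analyzed EM for gates of bounded norm, with the experts estimated separately. Candocia, Varma, and Davenport (2026) proved global convergence of gradient EM when the inputs form well-separated gaussian clusters. Rastegar (2026) related the difference between soft and hard routing risks to the probability mass near routing boundaries.

The closest result is due to Fruytier, Mokhtari, and Sanghavi (2025), who studied the missing information of two symmetric experts with gaussian inputs. They showed that the inverse complete information of a gate of steepness $\tau$ has eigenvalues of orders $\tau$ and $\tau^3$. The same two scales occur in binary logistic regression (Chardon, Lerasle, & Mourtada, 2024).

In this letter, we assume an input density bounded above and below on a convex body, and we bound the gates below only on average. We show that three or more experts bring in a new scale, $\tau^{(3n-1)/(n+1)}$, which lies strictly between $\tau$ and $\tau^3$ when $n\ge2$. It comes from two large gate regions that touch along a small patch, of diameter $\tau^{-2/(n+1)}$. Such a patch contributes little to the average overlap, but it can hold a constant fraction of the information about one direction of the gate parameters. Our upper bound covers every softmax gate in this class, without a general position assumption. Our lower bound matches it on every polytope, and on every convex body if $K=2$ or $K\ge2n-1$.

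Section 2 expresses the rate as a ratio of two information forms. Section 3 gives the definitions and lemmas, and section 4 proves the main theorems. Section 5 describes the smallest example, and section 6 concludes.

## 2 The EM Algorithm and Its Large-Sample Rate

For $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $K\ge2$, the model is

$$P(y|x,\Theta)=\sum_{j=1}^K g_j(x)\,\mathcal N(y;f_j(x),\Sigma_j),\qquad g_j=\frac{\exp s_j}{\sum_k\exp s_k},\tag{2.1}$$

where $f_j$ and $s_j$ are affine and $\Sigma_j$ is positive definite. The input density $P(x)$ vanishes outside a convex body $\mathcal D$ (a compact convex set with interior points) and lies between two positive constants on $\mathcal D$. Expectations are taken under the true parameter $\Theta$.

Let $h_j(x,y)$ be the posterior probability of expert $j$, so that $E[h_j|x]=g_j$. For a set $S$ of experts, put $g_S=\sum_{j\in S}g_j$ and $h_S=\sum_{j\in S}h_j$. The average overlap of Yang and Ma (2011) equals

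$$e(\Theta)=\max_j E[h_j(1-h_j)]\le 1/4 .$$

A direction $\zeta$ in parameter space perturbs each $s_j$ by an affine function $\delta_j$. Only the differences $s_{ij}=s_i-s_j$ and $\delta_{ij}=\delta_i-\delta_j$ matter, so we may always normalize $s_K=\delta_K=0$. Along $\zeta$, the log density of expert $j$ has derivative

$$q_j=b_j(x)^T\xi_j+\xi_j^TQ_j\xi_j-\operatorname{tr}Q_j,\qquad \xi_j=\Sigma_j^{-1/2}(y-f_j(x)),$$

with $b_j$ affine and $Q_j$ symmetric.

The complete information $I_c$ is the variance of the complete-data score. The missing information $I_m$ is its expected conditional variance given $(x,y)$. Explicitly,

$$I_c(\zeta)=G(\delta)+\sum_jJ_j,\qquad I_m(\zeta)=\sum_{i<j}E\big[h_ih_j(\delta_{ij}+q_i-q_j)^2\big],\tag{2.2}$$

where

$$G(\delta)=\sum_{i<j}E[g_ig_j\delta_{ij}^2],\qquad J_j=E[g_j|b_j|^2]+2E[g_j]\,\|Q_j\|_F^2 .$$

With one gate step per iteration, the large-sample linearization of EM at $\Theta$ is $I+\lim_{N\to\infty}\mathbf P\mathbf H$. Here $N$ is the sample size, $\mathbf H$ is the Hessian of the log likelihood, and $\mathbf P$ is the block diagonal matrix that converts its gradient into the EM step (Yang & Ma, 2011, equation 2.14). For the Newton approach, $N\mathbf P\to I_c^{-1}$. The missing information identity (Louis, 1982) gives $-\mathbf H/N\to I_c-I_m$. The linearization is thus $I_c^{-1}I_m$, as for an exact M-step. We take its spectral radius as the asymptotic convergence rate:

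$$r(\Theta)=\max_{\zeta\ne0}\frac{I_m(\zeta)}{I_c(\zeta)}\in[0,1].\tag{2.3}$$

Our upper bound concerns this spectral radius. Our lower bounds also apply to the matrix norm used by Yang and Ma, which is at least $r(\Theta)$.

Let $v\not\equiv0$ be affine and $S$ a nonempty proper set of experts. Taking $\delta_j=v$ for $j\in S$, $\delta_j=0$ otherwise, and all $q_j=0$ gives

$$r(\Theta)\ge\frac{E[h_S(1-h_S)v^2]}{E[g_S(1-g_S)v^2]}.\tag{2.4}$$

## 3 Definitions and Lemmas

Condition 1 of Yang and Ma is that $g_j(x)\ge\omega$ for all $j$ and $x$. Condition 2 keeps all covariance eigenvalues within a fixed ratio of one another. Condition 3 does the same, at each $x$, for the distances $|f_i(x)-f_j(x)|$, $i\ne j$. In place of all three, we assume

$$\text{Condition }1':\qquad E[g_j]\ge\omega>0,\qquad j=1,\dots,K.$$

**Definition 1.** *Let $\sigma_{ij}=\max\{1,|\nabla s_{ij}|\}$. The steepness of the gate is $\max_{i,j}\sigma_{ij}$.*

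**Definition 2.** *For $\tau\ge1$ and $0<\varepsilon\le1/4$, the worst-case rate $R(\tau,\varepsilon)$ is the supremum of $r(\Theta)$ over models with distinct experts that satisfy condition $1'$, have steepness at most $\tau$, and have $e(\Theta)\le\varepsilon$.*

We set

$$\alpha=\begin{cases}1,&K=2,\\[2pt] \dfrac{3n-1}{n+1},&K\ge3.\end{cases}$$

Thus $\alpha=1$ exactly when $K=2$ or $n=1$.

Positive constants $c,C$ depend only on $\mathcal D,P(x),K,m,\omega$ and may change from line to line. We write $|U|$ for volume, $G=G(\delta)$, and $A=\ln(2/\omega)$. Each $\ln g_j$ is concave, so the sets $\{g_j\ge c\}$ are convex. An expert *leads* at $x$ if its score is maximal there, in which case its gate is at least $1/K\ge\omega$.

The first four lemmas assume condition $1'$. They bound the values of $\delta_{ij}$ in terms of $G$.

**Lemma 1.**

i. *For a convex body $U$ and an affine function $f$,*

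$$\sup_Uf^2\le\frac C{|U|}\int_Uf^2,\qquad |\nabla f|\le \frac{C(\operatorname{diam}U)^{n-1}}{|U|}\sup_U|f|.$$

ii. *There is a constant $\rho>0$ such that for each $j$, we have $g_j\ge\omega/2$ on some ball $B_j\subset\mathcal D$ of radius $\rho$.*

**Proof.** By John's (1948) theorem, $U$ contains an ellipsoid whose $n$-fold dilation about its center contains $U$. The first inequality is affine invariant, so we may take the ellipsoid to be the unit ball. The inequality then follows from the equivalence of norms on affine functions. The second holds because $U$ lies in a slab of width $2\sup_U|f|/|\nabla f|$.

For ii, the convex set $\{x\in\mathcal D:g_j\ge\omega/2\}$ has probability at least $\omega/2$. Its John ellipsoid has volume at least $c$ and axes at most $\operatorname{diam}\mathcal D$, so every axis is at least $c$. ∎

**Lemma 2.** *Let $i\ne j$, $\sigma=\sigma_{ij}$, $x_0\in\mathcal D$, and $1/\sigma\le t\le1$. Suppose that $g_i\ge\omega/2$ on $B=x_0+t(B_i-x_0)$ and $g_j\ge\omega/2$ on $B'=x_0+t(B_j-x_0)$. For every $S$ containing $i$ but not $j$, there are $k\in S$, $l\notin S$, and a convex body $U\subset x_0+t(\mathcal D-x_0)$ such that*

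i. *$|U|\ge ct^{n-1}/\sigma$, and $g_k,g_l\ge c$ on $U$;*

ii. *$\sup_U\delta_{kl}^2\le C\sigma t^{1-n}G$;*

iii. *$|\nabla f|\le C\sigma\sup_U|f|$ for every affine $f$, and $\sigma_{kl}\le C\sigma$.*

**Proof.** The convex hull $W$ of $B\cup B'$ has diameter at most $Ct$. Since $s_{ij}\ge-A$ on $B$ and $s_{ij}\le A$ on $B'$, we have $|s_{ij}|\le C\sigma t$ on $W$. Hence $\ln g_i=\ln g_j+s_{ij}\ge-C\sigma t$ on $B'$. This bound on $\ln g_i$ also holds on $B$, and therefore on $W$ by concavity.

Consider the convex functions

$$F=\ln\sum_{k\in S}\exp s_{ki},\qquad F'=\ln\sum_{l\notin S}\exp s_{li}.$$

Both are at most $-\ln g_i$, while $F\ge0$ and $F'\ge s_{ji}$. So $|F|,|F'|\le C\sigma t$ on $W$. By convexity, their gradients are at most $C\sigma$ at points of $W$ whose distance from its boundary is at least $\rho t/2$. The same is then true of

$$\psi=F-F'=\ln\frac{g_S}{1-g_S}.$$

Moreover, $\psi\ge-A$ on $B$ and $\psi\le A$ on $B'$.

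Fix a line through the centers $z,z'$ of the two balls, and let $w$ be perpendicular to it with $|w|\le\rho t/4$. By continuity, the segment from $z+w$ to $z'+w$ contains a point where $|\psi|\le A$. That point is at distance at least $3\rho t/4$ from the boundary of $W$. Hence the parallel line through it meets $\{x\in W:|\psi|\le A+1\}$ in length at least $c\min\{t,1/\sigma\}=c/\sigma$. Integrating over $w$, this set has volume at least $ct^{n-1}/\sigma$.

At each point of the set, some $k\in S$ and some $l\notin S$ have gates at least $c$. There are at most $K^2$ such pairs, so for one of them the convex set $U=\{x\in W:g_k,g_l\ge c\}$ satisfies i. Since $G\ge c\int_U\delta_{kl}^2$, lemma 1 gives ii. It also gives the gradient bound in iii. Applying that bound to $s_{kl}$, which is bounded by a constant on $U$, yields $\sigma_{kl}\le C\sigma$. ∎

**Lemma 3.** *For all $i\ne j$:*

i. *$\sup_{\mathcal D}\delta_{ij}^2+|\nabla\delta_{ij}|^2\le C\sigma_{ij}^3G$.*

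ii. *If $x_0\in\mathcal D$ and $g_i(x_0),g_j(x_0)\ge\omega/2$, then $\delta_{ij}(x_0)^2\le C\sigma_{ij}^{\alpha}G$.*

**Proof.** Put $\sigma=\sigma_{ij}$. We use the following observation about any seminorm on affine functions. Suppose that every $S$ containing $i$ but not $j$ admits $k\in S$ and $l\notin S$ with $\|\delta_{kl}\|\le M$. Then the graph of pairs satisfying this inequality connects $i$ to $j$, and so $\|\delta_{ij}\|\le KM$.

For i, apply lemma 2 with $t=1$. The resulting pair satisfies $\sup_U\delta_{kl}^2\le C\sigma G$ and $|\nabla\delta_{kl}|^2\le C\sigma^3G$. The observation, with $\|f\|=\sup_{\mathcal D}|f|+|\nabla f|$, proves i.

For ii, concavity of $\ln g_i$ and $\ln g_j$ shows that lemma 2 applies for every $t\in[1/\sigma,1]$. The set $U$ is within distance $Ct$ of $x_0$. Since $\sigma_{kl}\le C\sigma$, part i gives $|\nabla\delta_{kl}|^2\le C\sigma^3G$. Therefore

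$$\delta_{kl}(x_0)^2\le C\big(\sigma t^{1-n}+\sigma^3t^2\big)G.\tag{3.1}$$

At $t=\sigma^{-2/(n+1)}$, both terms equal $\sigma^{(3n-1)/(n+1)}$. The observation, with $\|f\|=|f(x_0)|$, settles the case $K\ge3$.

If $K=2$, take $t=1$. For small $c$, the convex set $\{x\in\mathcal D:g_1,g_2\ge c\}$ contains both $x_0$ and $U$, so its volume is at least $c/\sigma$. Lemma 1 gives $\delta_{12}(x_0)^2\le C\sigma G$. ∎

Overlap can also occur where an expert is improbable. The next lemma handles such inputs.

**Lemma 4.** *Let the steepness be at most $\tau$. If $k$ leads at $x_0\in\mathcal D$ and $g_i(x_0)\ge\exp(-u)$ with $u\ge1$, then*

$$\delta_{ik}(x_0)^2\le C\big(\tau^\alpha+\tau\min\{\tau,u\}^2\big)G.$$

*If $\alpha=1$, then also $\delta_{ik}(x_0)^2\le C\sigma_{ik}u^2G$.*

**Proof.** Let $z$ be the center of $B_i$, and put $x_t=x_0+t(z-x_0)$. By concavity, $\ln g_i\ge-u-A$ on the ball of radius $\rho t$ about $x_t$. Every $s_{li}$ is therefore at most $u+A$ on that ball. If $l$ leads at $x_t$, then $s_{li}(x_t)\ge0$, so

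$$t\,|\nabla s_{li}|\le (u+A)/\rho.\tag{3.2}$$

Follow the upper envelope of the affine functions $t\mapsto s_l(x_t)$ from $t=0$ to $t=1$. We obtain at most $K$ successive leaders, starting with $k$, whose slopes in $t$ increase. Consecutive leaders tie at some $x_t$. Append $i$ to the list at $t=1$.

Each consecutive pair $l,l'$ now has both gates at least $\omega/2$ at its point $x_t$. By equation 3.2, $t\sigma_{ll'}\le C\min\{\tau,u\}$. Lemma 3 gives

$$\delta_{ll'}(x_0)^2\le C\big(\sigma_{ll'}^\alpha+\sigma_{ll'}^3t^2\big)G\le C\big(\sigma_{ll'}^\alpha+\sigma_{ll'}\min\{\tau,u\}^2\big)G .$$

Summing along the list proves the first claim.

For the second, it suffices to show that $\sigma_{ll'}\le C\sigma_{ik}$. This is immediate for $K=2$, since we may assume $i\ne k$. For $n=1$, the derivatives $\nabla s_{li}$ of the successive leaders are monotone. The first is $\nabla s_{ki}$. The last has magnitude at most $A/\rho$, because that leader satisfies $s_{li}(z)\ge0$ and $s_{li}\le A$ on $B_i$. ∎

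We turn to the tools for the lower bounds. In all our examples, $\Sigma_j=I$ and the means lie on the first coordinate axis. The other output coordinates cancel from the posteriors, so we treat $y$ and $f_j$ as scalars. With $\varphi$ the standard gaussian density, define

$$\Omega_\Delta(a,b)=\int\frac{a\varphi(y)\,b\varphi(y-\Delta)}{a\varphi(y)+b\varphi(y-\Delta)}\,dy,\qquad \eta(\Delta)=\Omega_\Delta(1,1).$$

Dropping the other experts from the mixture density gives

$$E[h_ih_j|x]\le\Omega_{f_j-f_i}(g_i,g_j).\tag{3.3}$$

**Lemma 5.**

i. *For $a,b>0$,*

$$\min\{a,b\}\,\eta(\Delta)\le\Omega_\Delta(a,b)\le\sqrt{ab}\,\eta(\Delta),\qquad \tfrac12\exp(-\Delta^2/4)\le\eta(\Delta)\le\tfrac12\exp(-\Delta^2/8).$$

ii. *Fix a gate of steepness at most $\tau$ satisfying condition $1'$, experts $i\in S$ and $j\notin S$, and affine functions $\Delta,v\not\equiv0$. Put $\Omega(x)=\Omega_{\Delta(x)}(g_i,g_j)$. If $E\Omega<\varepsilon$, then*

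$$R(\tau,\varepsilon)\ge\frac{E[\Omega v^2]}{E[g_S(1-g_S)v^2]}.$$

**Proof.** The function $\Omega_\Delta$ is increasing in each argument and homogeneous of degree one, which gives its lower bound. Substituting $y=u+\Delta/2$, we find

$$\Omega_\Delta(a,b)=\sqrt{ab}\,\exp(-\Delta^2/8)\int\frac{\varphi(u)\,du}{2\cosh\big(\Delta u/2+\frac12\ln(b/a)\big)}.$$

The integral is largest at $a=b$, because an interval of given length has the largest gaussian measure when centered. The bounds on $\eta$ follow from $\cosh\ge1$ and from Jensen's inequality, using $\int\varphi(u)\cosh(\Delta u/2)\,du=\exp(\Delta^2/8)$.

For ii, set $f_i=0$, $f_j=\Delta$, and $f_k=kM$ for all other experts, and let $M\to\infty$. By equation 3.3, the overlap of every pair other than $\{i,j\}$ tends to zero. By dominated convergence, $E[h_ih_j|x]\to\Omega(x)$. Thus $e(\Theta)\to E\Omega<\varepsilon$. Now apply equation 2.4 and $h_S(1-h_S)\ge h_ih_j$. ∎

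Since $\eta$ is continuous, part i shows that it takes every value in $(0,1/2)$ at some $\Delta>0$.

We now construct a gate that realizes the balance in equation 3.1. Let $n\ge2$. Put $p=1$ if $\mathcal D$ is a polytope and $p=n-1$ otherwise. We choose an origin in $\mathcal D$ and linear functions $v,\lambda_1,\dots,\lambda_p$, with $\Lambda=\max_k\lambda_k$, such that:

(a) $\Lambda\ge0$ and $\Lambda+|v|\ge c|x|$ on $\mathcal D$.

(b) Each of the $2p+1$ functions $2v$ and $\lambda_k\pm v$ strictly exceeds the others at some interior point of $\mathcal D$.

To do so, fix an interior point $z$. For a polytope, put the origin at a vertex, choose a linear $\mu$ with $\mu\ge c|x|$ on $\mathcal D$, set $\lambda_1=\mu$, and choose $v\not\equiv0$ with $v(z)=0$.

For any other body, put the origin on the boundary and take a nonzero linear $\mu$ with $\mu\ge0$ on $\mathcal D$. Complete it to linear coordinates $(\mu,w,v)$, where $w\in\mathbb R^{n-2}$, $w(z)=0$, and $v(z)=0$. Set $\lambda_k=\mu+a_k^Tw$, where $a_1,\dots,a_{n-1}$ are the vertices of a centered regular simplex. For $n=2$, the coordinate $w$ is absent.

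Property (a) holds in both cases. Scale $v$ so that $v>\mu$ at some interior point, chosen with $w=0$ if $w$ is present. There $2v$ is the strict maximum. The function $\lambda_k\pm v$ is the strict maximum at points near $z$ where $\pm v$ is small and positive and $w$, if present, is a small positive multiple of $a_k$. This proves (b). Finally, multiply all the functions by one positive constant so that the gradients of those in (b) differ by at most 1.

The gate has $2p+1$ experts, with scores

$$s_0=\tau(2v+\ell),\qquad s_{k\pm}=\tau(\lambda_k\pm v),\quad k=1,\dots,p.\tag{3.4}$$

Every pair satisfies $c\tau\le|\nabla s_{ij}|\le\tau$. Any softmax satisfies $g_ig_j\le\exp(-|s_{ij}|)$. Integrating first along $\nabla s_{ij}$, we also have, for every $t>0$,

$$E\exp\big(-|s_{ij}|/4-|x|/t\big)\le Ct^{n-1}/\tau.\tag{3.5}$$

Let $S$ consist of expert $0$ and all experts $k+$. Let $\mathcal T=\{x\in\mathcal D:\Lambda+|v|\le\ell\}$.

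**Lemma 6.** *There is $\ell_0>0$ such that for $1/\tau\le\ell\le\ell_0$, the gate of equation 3.4 has the following properties, with constants independent of $\omega$:*

i. *$E[g_j]\ge c$ for every expert $j$.*

ii. *$E[g_S(1-g_S)v^2\mathbf 1_{\mathcal T^c}]\le C\tau^{-3}$ and $E[g_S(1-g_S)v^2\mathbf 1_{\mathcal T}]\le C\ell^{n+1}/\tau$.*

iii. *$E\sqrt{g_0\,g_{1-}}\le C\ell^{n-1}/\tau$.*

iv. *$E[g_0\,g_{1-}\,v^2\mathbf 1_{\mathcal T}]\ge c\,\ell^{n+1}/\tau$.*

**Proof.** (i). By (b), each expert leads on a fixed ball when $\ell_0$ is small.

(ii). Direct computation gives

$$\frac{g_S}{1-g_S}=\exp(2\tau v)\left(1+\frac{\exp(\tau(v+\ell))}{\sum_k\exp(\tau\lambda_k)}\right).$$

The last factor is always at least 1. It is at most 2 when $v<0$ and $x\notin\mathcal T$, since then $v+\ell<\Lambda$. Hence $g_S(1-g_S)\le2\exp(-2\tau|v|)$ outside $\mathcal T$, and integration gives the first bound. On $\mathcal T$, we have $v^2\le\ell^2$ and $|x|\le C\ell$. Equation 3.5 with $t=\ell$, summed over pairs, gives the second.

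(iii). The largest score is at least $\tau(\Lambda+|v|)$. Therefore

$$g_0\le\exp\big(\tau(2v+\ell-\Lambda-|v|)\big),\qquad g_{1-}\le\exp\big(-\tau(v+|v|)\big).$$

Their product is at most $\min\{1,\exp(\tau(\ell-\Lambda-|v|))\}$. By (a) and $\tau\ell\ge1$, this is at most $C\exp(-c|x|/\ell)$. The product is also at most $\exp(-|s_0-s_{1-}|)$. Multiply the fourth roots of these two bounds and apply equation 3.5.

(iv). Take a fixed closed ball in $\mathcal D$ on which $\lambda_1-v$ is the strict maximum in (b), and let $\Gamma$ be the cone it generates. Put $\chi=\lambda_1-3v$, so that $s_0-s_{1-}=\tau(\ell-\chi)$. On the ball, $v\le-c$ and $\lambda_1=\Lambda\ge0$. By homogeneity, $\Lambda+|v|\le\chi\le C|v|$ on $\Gamma$.

For small $\ell_0$, convexity places the set

$$V=\{x\in\Gamma:\ \ell-1/(2\tau)\le\chi\le\ell\}$$

in $\mathcal D$, and hence in $\mathcal T$. Its volume is a constant times $\ell^n-(\ell-1/(2\tau))^n$, which is at least $c\ell^{n-1}/\tau$. On $V$, expert 0 leads and $0\le s_0-s_{1-}\le1/2$, so $g_0g_{1-}\ge c$. Also $|v|\ge c\ell$ on $V$. Integrating over $V$ proves iv. ∎

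## 4 Main Theorems

For $\tau\ge1$ and $0<\varepsilon\le1/4$, put

$$L=1+\ln^+\frac1{\tau\varepsilon},\qquad \Phi=\tau^\alpha+\tau\min\{\tau,L\}^2+L^2,$$

where $\ln^+=\max\{0,\ln\}$. We begin with the upper bound.

**Theorem 1.** *Let the input density be bounded above and below on a convex body $\mathcal D$. For every $K\ge2$,*

$$R(\tau,\varepsilon)\le C\min\{1,\varepsilon\Phi\}.$$

**Proof.** Since $r\le1$ and $\Phi\ge\tau$, we may assume $\tau\varepsilon\le1$. Put $L_0=\ln(1/\varepsilon)$, so that $1\le L_0\le L+\ln\tau$. Let $k(x)$ be the leader at $x$ with the smallest index. For any numbers $a_i$,

$$\sum_{i<j}h_ih_j(a_i-a_j)^2\le2\sum_ih_i(1-h_i)a_i^2 .$$

Taking $a_i=\delta_{ik(x)}+q_i$ in equation 2.2 gives

$$I_m(\zeta)\le4\sum_iE\big[h_i(1-h_i)\,\delta_{ik(x)}^2\big]+4\sum_iE\big[h_i(1-h_i)\,q_i^2\big].\tag{4.1}$$

We first bound the gate terms. Let $u_0=4L_0$ if $\alpha>1$, and $u_0=2L$ if $\alpha=1$. By lemma 4, the inputs with $g_i\ge\exp(-u_0)$ contribute at most

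$$C\varepsilon\big(\tau^\alpha+\tau\min\{\tau,u_0\}^2\big)G\le C\varepsilon\Phi G .$$

For $\alpha>1$, we used $\tau\ln^2\tau\le C\tau^\alpha$.

On the remaining inputs, we use $E[h_i(1-h_i)|x]\le g_i$. If $\alpha>1$, lemma 3 bounds their contribution by $C\varepsilon^4\tau^3G\le C\varepsilon G$.

If $\alpha=1$, put $u=-\ln g_i>u_0$. Where expert $k$ leads, $u\ge|s_{ik}|$, so lemma 4 gives

$$g_i\delta_{ik}^2\le C\sigma_{ik}u^2\exp(-u)\,G\le C\sigma_{ik}\exp(-u_0/2)\exp(-|s_{ik}|/4)\,G .$$

Since $E\exp(-|s_{ik}|/4)\le C/\sigma_{ik}$, the contribution is at most $C\exp(-L)G\le C\tau\varepsilon G$.

We next bound the expert terms. Lemma 1, applied on $B_i$, gives $\sup_{\mathcal D}|b_i|^2\le CJ_i$. Also $\|Q_i\|_F^2\le J_i/(2\omega)$. Thus $q_i^2\le CJ_i(1+|\xi_i|^4)$. Given that expert $i$ generated the observation, $\xi_i$ is a standard gaussian vector $\xi$. Splitting at $|\xi_i|^2=8L_0$, we obtain

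$$
\begin{aligned}
E\big[h_i(1-h_i)(1+|\xi_i|^4)\big]
&\le(1+64L_0^2)\,\varepsilon+\varepsilon^2E\big[(1+|\xi|^4)\exp(|\xi|^2/4)\big]\\
&\le C\varepsilon L_0^2\le C\varepsilon\Phi .
\end{aligned}
$$

Equation 4.1 now yields $I_m(\zeta)\le C\varepsilon\Phi\,I_c(\zeta)$. ∎

The next theorem shows that no term of this bound can be improved.

**Theorem 2.** *In the setting of theorem 1, suppose that $\mathcal D$ is a polytope, or $K=2$, or $K\ge2n-1$. There is $\omega_0>0$, depending only on $\mathcal D$, $P(x)$, and $K$, such that for $\omega\le\omega_0$ and all $\tau\ge1$, $0<\varepsilon\le1/4$,*

$$R(\tau,\varepsilon)\ge c\min\{1,\varepsilon\Phi\}.$$

**Proof.** We use four families of models. In each, the average gate probabilities are bounded below independently of $\tau$ and $\varepsilon$. This determines $\omega_0$.

*Step 1: the term $\tau$.* Put the origin at the center of a ball of radius $2d_0$ contained in $\mathcal D$. Let $v=x_1$, $s_1=\tau v$, $s_j=0$ for $j\ge2$, and $S=\{1\}$. Then

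$$\min\{g_1,g_2\}\ge\exp(-\tau|v|)/K,\qquad g_1g_2\le g_1(1-g_1)\le K\exp(-\tau|v|).\tag{4.2}$$

Apply lemma 5 to experts 1 and 2, with constant $\Delta$ and with the test function 1 in place of $v$. We have $c\eta(\Delta)/\tau\le E\Omega\le C\eta(\Delta)/\tau$ and $E[g_1(1-g_1)]\le C/\tau$. Choose $\eta(\Delta)$ to be a small constant times $\min\{1,\varepsilon\tau\}$. Then $E\Omega<\varepsilon$, and $R\ge c\min\{1,\varepsilon\tau\}$.

*Step 2: the term $\tau^\alpha$.* We claim that

$$R(\tau,\varepsilon)\ge c\min\{1,\varepsilon\tau^\alpha\}.\tag{4.3}$$

Step 1 proves this if $\alpha=1$ or $\tau$ is bounded. Otherwise $n\ge2$ and $K\ge2p+1$, and we use the gate of equation 3.4 with $\ell=\tau^{-2/(n+1)}\le\ell_0$. To reach $K$ experts, replace expert $1+$ by $K-2p$ experts in $S$, each with score $s_{1+}-\ln(K-2p)$. This leaves $g_0$, $g_{1-}$, and $g_S$ unchanged.

Apply lemma 5 to experts $0$ and $1-$, with constant $\Delta$. Since $\ell^{n-1}/\tau=\tau^{-\alpha}$ and $\ell^{n+1}/\tau=\tau^{-3}$, lemma 6 gives

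$$E\Omega\le C\eta(\Delta)\tau^{-\alpha},\qquad E[\Omega v^2]\ge c\,\eta(\Delta)\tau^{-3},\qquad E[g_S(1-g_S)v^2]\le C\tau^{-3}.$$

Choosing $\eta(\Delta)$ to be a small constant times $\min\{1,\varepsilon\tau^\alpha\}$ proves equation 4.3.

Put $\theta=\tau\varepsilon$. If $\theta$ exceeds a fixed constant, then $L$ is bounded, $\Phi\le C\tau^\alpha$, and the theorem follows. We may therefore assume from now on that $\theta$ is small.

*Step 3: the term $\tau\min\{\tau,L\}^2$.* Return to the gate of step 1, and let experts 1 and 2 cross away from the gate boundary:

$$\Delta(x)=M(v-d),\qquad d=\min\Big\{d_0,\frac L{2\tau}\Big\},\qquad M\ge M_0=\frac{10\sqrt L}{d}.$$

For $M=M_0$, consider the slab $d-1/M_0\le v\le d$. There $|\Delta|\le1$ and, by equation 4.2, $\min\{g_1,g_2\}\ge c\sqrt\theta$. Since $d\ge c/\tau$ and $\theta$ is small,

$$E\Omega\ge \frac{c\sqrt\theta}{\tau\sqrt L}\ge\frac\theta\tau=\varepsilon .$$

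As $M\to\infty$, $E\Omega$ varies continuously and tends to zero. We can thus choose $M\ge M_0$ with $E\Omega=\varepsilon/2$.

On $\{v<d/2\}$, we have $|\Delta|\ge5\sqrt L$ and hence $\eta(\Delta)\le\theta^3$. This region contributes at most $\theta^3E\sqrt{g_1g_2}\le C\theta^3/\tau\le\varepsilon/4$ to $E\Omega$. Consequently $E[\Omega v^2]\ge\varepsilon d^2/16$. Since $E[g_1(1-g_1)v^2]\le C\tau^{-3}$, lemma 5 gives

$$R\ge c\,\varepsilon\tau^3d^2\ge c\,\varepsilon\tau\min\{\tau,L\}^2 .$$

*Step 4: the term $L^2$.* Take $g_j=1/K$, $f_1=0$, and $f_2=\Delta>0$ with $\eta(\Delta)=\varepsilon$. Send the other means to infinity as in lemma 5, so that the overlap tends to $\varepsilon/K$. Perturb only the variance of expert 1, with $q_1=y^2-1$. Then $I_c=2/K$ and

$$I_m\ge E[h_1h_2q_1^2]\longrightarrow\frac1K\int(y^2-1)^2\frac{\varphi(y)\varphi(y-\Delta)}{\varphi(y)+\varphi(y-\Delta)}\,dy .$$

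The weight in this integral has total mass $\varepsilon$ and is symmetric about $\Delta/2$. Lemma 5 gives $\Delta^2/4\ge\ln(1/(2\varepsilon))\ge L-2$. Restricting to $y\ge\Delta/2$ therefore gives $R\ge c\varepsilon L^2$.

The largest of the bounds in steps 2 to 4 is at least $c\min\{1,\varepsilon\Phi\}$. ∎

**Remark 1.** With enough experts, the construction does not need the boundary of $\mathcal D$. If $n\ge2$ and $K\ge2n+1$, put the origin at any interior point, write $x=(w,v)$ with $w\in\mathbb R^{n-1}$, and take $\lambda_k=a_k^Tw$ for the $n$ vertices of a centered regular simplex. Properties (a) and (b) hold with $p=n$, and lemma 6 uses nothing else.

**Corollary 1.** *Under the assumptions of theorem 2, along any sequence of pairs $(\tau,\varepsilon)$,*

$$R(\tau,\varepsilon)\to0\quad\text{if and only if}\quad\varepsilon\tau^\alpha\to0 .$$

*If $\tau=\varepsilon^{-b}$ with fixed $0\le b\le1/\alpha$, then $R=\varepsilon^{1-\alpha b+o(1)}$ as $\varepsilon\to0$.*

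**Proof.** If $\varepsilon\tau^\alpha\to0$, then $\theta=\tau\varepsilon\to0$. The other two terms of $\varepsilon\Phi$ are then each at most $\theta(1+\ln(1/\theta))^2\to0$. The converse is equation 4.3. The last claim follows by substitution. ∎

**Remark 2.** Under condition $1'$, the steepness is comparable to $\ln(1/g_{\min})$, where $g_{\min}$ is the smallest gate value on $\mathcal D$. Indeed, $|s_{ij}|\le\ln(1/g_{\min})$ on $\mathcal D$, while the steepness is a Lipschitz constant for each $\ln g_j$. So in the setting of theorem 2, the constant floor in condition 1 can be lowered to $\exp(-o(\varepsilon^{-1/\alpha}))$, and no further, if the worst-case rate is still to vanish. The exponent $1/2$ of Yang and Ma survives exactly for $b\le1/(2\alpha)$. Their own condition corresponds to bounded $\tau$, where the formula reduces to $\varepsilon\ln^2(1/\varepsilon)$.

The models in theorem 2 need not satisfy condition 3. Our last theorem shows that, for three experts on a polytope, restoring this condition does not move the threshold. Beyond the threshold, the rate can approach one for both inner loops.

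**Theorem 3.** *In the setting of theorem 1, let $\mathcal D$ be a polytope, $n\ge2$, $K=3$, and $\omega\le\omega_0$. For $0<\kappa<1/2$ and $\tau\ge C\kappa^{-1/2}$, there is a model of steepness at most $\tau$ that satisfies condition $1'$, condition 2 with ratio 1, and condition 3 with ratio 2, for which*

$$e(\Theta)\le C\kappa^{-n}\tau^{-(3n-1)/(n+1)},\qquad r(\Theta)\ge1-C\kappa .$$

*If the gate is instead updated by one Newton-Raphson or IRLS step with learning rate $\gamma>0$, the linearization has spectral radius at least $1-C\gamma\kappa$.*

**Proof.** Use the gate of equation 3.4 with $p=1$ and $\ell=(\kappa\tau^2)^{-1/(n+1)}$, which lies in $[1/\tau,\ell_0]$. Give the three experts identity covariances and means

$$0,\quad\Delta(x),\quad2\Delta(x),\qquad\text{where }\Delta(x)=\kappa\big(1+\lambda_1(x)/\ell\big).$$

The three conditions hold, and $\Delta(x)\ge c\kappa|x|/\ell$ on $\mathcal D$. Equation 3.3, lemma 5, and the inequality $\Delta^2/8\ge\Delta-2$ give

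$$E[h_ih_j|x]\le C\exp\big(-|s_{ij}|/2-\Delta(x)\big).$$

By equation 3.5, $e(\Theta)\le C(\ell/\kappa)^{n-1}/\tau\le C\kappa^{-n}\tau^{-\alpha}$.

For $x\in\mathcal T$, the three means lie in an interval of length $4\kappa$. Let $\varphi_S$ and $\varphi_{S^c}$ be the densities of $y$ given $x$ and given that the expert is in $S$ or outside $S$. Their total variation distance is at most $4\kappa/\sqrt{2\pi}\le2\kappa$. Hence

$$\frac{E[h_S(1-h_S)|x]}{g_S(1-g_S)}=\int\frac{\varphi_S\varphi_{S^c}}{g_S\varphi_S+(1-g_S)\varphi_{S^c}}\ge\int\min\{\varphi_S,\varphi_{S^c}\}\ge1-2\kappa .$$

By lemma 6, the denominator of equation 2.4 receives at least $c/(\kappa\tau^3)$ from $\mathcal T$ and at most $C/\tau^3$ from its complement. The corresponding gate direction $\zeta$ thus satisfies

$$\frac{I_m(\zeta)}{I_c(\zeta)}\ge\frac{1-2\kappa}{1+C\kappa}\ge1-C\kappa .$$

For the other inner loops, the linearization is $I-\mathbf M^{-1}(I_c-I_m)$, where $\mathbf M$ is positive definite and differs from $I_c$ only in its gate block. For Newton-Raphson, that block is $G/\gamma$. For IRLS (Yang & Ma, 2011, equation 2.6), with the normalization $\delta_K=0$, it is

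$$\frac1\gamma\sum_{j<K}E[g_j(1-g_j)\delta_j^2]\ge\frac{G}{2\gamma}.$$

In either case, the Rayleigh principle gives an eigenvalue of at least $1-(I_c-I_m)(\zeta)/\mathbf M(\zeta)\ge1-C\gamma\kappa$. ∎

## 5 An Illustrative Example

The smallest case of theorem 3 has three experts and two inputs. Let $x$ be uniform on the triangle $\{|x_2|\le2x_1\le2\}$. Up to a constant rescaling of $\tau$ and $\ell$, the scores are

$$s_0=\tau(2x_2+\ell),\qquad s_\pm=\tau(x_1\pm x_2).$$

Each expert leads on a fixed fraction of the triangle, and the three regions meet at $(\ell,0)$. The boundary of the region of expert $-$ follows the axis $x_2=0$, except for a short segment from $(\ell,0)$ to $(\ell/7,-2\ell/7)$ that it shares with expert 0.

Now add a small multiple of $x_2$ to both $s_0$ and $s_+$. Along the axis, this sharpens the boundary without moving it, and the complete information there is of order $\tau^{-3}$. The short segment does move, and it supplies information of order $\ell^3/\tau$. The two are comparable at $\ell=\tau^{-2/3}$.

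If the experts are hard to distinguish only within distance of order $\ell$ from the vertex, a constant fraction of the information in this direction is then missing. The average overlap is nevertheless only of order $\ell/\tau=\tau^{-5/3}$. By theorem 1, any two-expert model satisfying condition $1'$ with the same steepness and overlap has rate $O(\tau^{-2/3}\ln^2\tau)$. The third expert is therefore essential.

## 6 Conclusion

We have bounded the worst large-sample rate of the EM algorithm for ME jointly in the overlap and the gate steepness, for input densities bounded above and below on a convex body and average gate probabilities bounded below by a small constant. The bound is exact up to constant factors on polytopes, and on all convex bodies when $K=2$ or $K\ge2n-1$. In these cases, the critical steepness is $\varepsilon^{-1}$ for two experts and $\varepsilon^{-(n+1)/(3n-1)}$ for three or more. For other convex bodies with $3\le K\le2n-2$, we have proved only the upper bound, and the exact exponent remains open.
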